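# On Uniqueness and Convergence of the Mapping Approach for the Squared-Error Rate-Distortion Function of Scalar Log-Quadratic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rose's mapping approach computes the rate-distortion function by optimizing both the masses and the locations of finitely many reproduction points. The problem is non-convex, and the method has lacked a guarantee even for the uniform source. We determine all its stationary points under squared error for scalar sources with density proportional to $\exp(-ax^2/2+bx)$, $a\ge0$, on an interval. This class contains the uniform, Gaussian and exponential sources and their truncations. For every slope, and every $n$ not exceeding the size of the optimal reproduction alphabet, exactly one stationary distribution has $n$ points. It is the unique global minimizer among distributions with at most $n$ points. For larger $n$ there is none. Consequently, the mapping iteration with point insertion always reaches the best $n$-point solution, and the alphabet-constrained problem has no duality gap. For the Gaussian source no insertion is needed, whatever the $n$ distinct starting points. For the uniform source, the iteration started from a sufficiently fine grid converges to the exact solution of the continuous problem. Uniqueness fails for the Laplacian source, so log-concavity alone is not enough.

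## I. Introduction

The rate-distortion function (RDF) of a continuous source [2] is usually computed by fixing a reproduction grid and running the Blahut–Arimoto (BA) algorithm [3]. Chen, Wu, Zhang, Wu and Wu [1] justified this practice. They showed that the discrete problems converge to the continuous one, with error $O(h)$ in the grid step for bounded sources.

Under squared error, however, the optimal reproduction of a bounded scalar source has only finitely many points [4], [5]. Rose's mapping approach [5] exploits this by moving the points as well as their masses, and by inserting new points when needed. It can represent the exact solution, but convexity is lost. Mao, Gray and Linder [6] used it for the uniform source and pointed out that its convergence to the optimum was unproved. The same gap is the reason given in [1] for keeping the grid fixed. It also affects the alphabet-constrained RDF of Finamore and Pearlman [7], in which the number of reproduction points is prescribed.

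For hard quantization the corresponding question has a classical answer. A log-concave density has only one stationary $n$-level quantizer, and Lloyd's method finds it [8]–[10]. That theory relies on each cell interacting only with its two neighbours. At a finite slope all points interact and their masses are additional variables. The log-concave statement then becomes false (Remark 1).

In this paper we prove a finite-slope uniqueness theorem for scalar sources whose log-density is a concave quadratic, possibly affine, on an interval. Under squared error, each admissible alphabet size carries exactly one stationary distribution, which is globally optimal for that size (Theorem 1). For bounded sources in this class and a fixed slope, the conclusion survives every sufficiently accurate quadrature of the source (Theorem 2). We deduce the absence of a duality gap (Theorem 3) and convergence guarantees for the mapping approach (Theorems 4–6). We also describe all phase transitions of the uniform source (Theorem 7).

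The main step is to show that the Hessian is positive definite at *every* stationary distribution, including those that are not optimal for the continuous problem. The points contributing negative terms to the Hessian turn out to form one consecutive block. On that block, the inverse of the remaining part of the Hessian has positive entries. We compare the resulting Perron eigenvector with a translation, and find that instability would produce a function with too many zeros. A continuation in the source then turns this local statement into uniqueness.

The mapping iteration is the population EM algorithm for a Gaussian location mixture, whose likelihood can have bad local optima [11]. Global convergence is known in several settings where the aim is to recover a mixture that generated the data [12], [13]. In particular, [13] uses zero counting to prove uniqueness when an extreme support point is prescribed. Our sources are in general not mixtures of $n$ Gaussians, and no point is prescribed. Gradient descent over measures is applied to the RDF in [14]. Its global optimality theory [15]–[17] rests on diffuse initial distributions or very many particles, and does not describe the problem with a given $n$. The first phase transition of the uniform source is determined in [18].

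Several of our tools have precedents. The zero counts belong to the theory of total positivity [20], and nondegeneracy followed by continuation is a familiar route to the uniqueness of optimal quadratures [21]. Fan, Zou, Gao and Wang [19] compare a linearized solution with a translation at a capacity-achieving input of the Gaussian channel. There, definiteness of the Hessian already follows from optimality. Lemma 5 uses the same comparison away from optimality, and Theorem 7 adapts their argument directly. Lemma 7 follows the escape argument of [15].

Section II introduces the problem and the tools. Section III proves uniqueness, and Section IV treats convergence and complexity. Section V studies the uniform source, and Section VI concludes.

## II. Preliminaries

### A. The Continuous RD Problem

Let $X\sim p$ be a non-constant real random variable with $\mathbb E e^{\delta|X|}<\infty$ for some $\delta>0$. As in [1], the RDF is obtained by maximizing $\min_r f_\beta(r)-\beta D$ over $\beta$, where $r$ ranges over probability distributions and

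$$f_\beta(r)=-\int\log\Big[\int e^{-\beta(x-y)^2}dr(y)\Big]dp(x).$$

A minimizer of $f_\beta$ is called *optimal*. The Gibbs variational inequality gives, for every $Y$ jointly distributed with $X$,

$$f_\beta(\text{law of }Y)\le I(X;Y)+\beta\,\mathbb E(X-Y)^2. \tag{1}$$

Unless $\beta$ is displayed, we rescale $x$ and $y$ so that $\beta=1/2$ and write $f$ for $f_\beta$. Put $\varphi(x)=e^{-x^2/2}$ and

$$q(x)=\int\varphi(x-y)\,dr(y),\qquad V(y)=\int\frac{\varphi(x-y)}{q(x)}\,dp(x).$$

The derivative of the convex function $f$ from $r$ towards $\delta_y$ is $1-V(y)$. This gives the standard criterion [2]:

$$r\text{ is optimal}\iff V\le1\text{ on }\mathbb R. \tag{2}$$

### B. The Mapping Approach

Let $\mathcal P_n$ be the set of distributions with at most $n$ points. An *$n$-point distribution* is $r=\sum_iw_i\delta_{y_i}$ with all $w_i>0$ and $y_1<\dots<y_n$. We remove the constraint on the total mass by setting

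$$J(w,y)=-\int\log\sum_{i=1}^n w_i\varphi(x-y_i)\,dp(x)+\sum_{i=1}^nw_i-1 .$$

Then $\partial J/\partial w_i=1-V(y_i)$ and $\partial J/\partial y_i=-w_iV'(y_i)$. Since $\sum_iw_iV(y_i)=1$, every critical point of $J$ has total mass one. We call $r$ *stationary* if

$$V=1\quad\text{and}\quad V'=0\quad\text{on the support of }r. \tag{3}$$

If $p$ has compact support, then $V$ is entire and tends to $0$ at $\pm\infty$, and $V'\neq0$ outside the convex hull of the support of $p$. In that case every stationary distribution, and in particular every optimal one, has finitely many points, all in this hull.

The *mapping iteration* is $r^{t+1}=(r^t)^+$, where $r^+$ is the image of the measure $V\,dr$ under

$$T(y)=y+V'(y)/V(y).$$

Thus $w_i$ receives the BA update $w_iV(y_i)$, and $y_i$ moves to $T(y_i)$. Under the joint law $\pi_r(dx,dy)=\varphi(x-y)\,dp(x)\,dr(y)/q(x)$, we have $T(y)=\mathbb E[X\mid Y=y]$ and $T'(y)=\operatorname{Var}(X\mid Y=y)>0$. Hence distinct points remain distinct at every finite step.

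**Lemma 1.**

1. If $f(r)<\infty$, then
$$f(r)-f(r^+)\ge\Delta(r):=\int V\log V\,dr+\frac12\int (T(y)-y)^2V\,dr .$$
2. Optimal distributions exist and share the same $q$ on the support of $p$. If $p$ has a density, the optimal distribution is unique.
3. The minimum of $f$ over $\mathcal P_n$ is attained. Every minimizer is stationary, and has exactly $n$ points unless it is optimal.
4. Suppose $r^0\in\mathcal P_n$, or both $p$ and $r^0$ have compact support. Then the iterates are weakly precompact, and their limit points form a connected set of finitely supported stationary distributions.

*Proof:* Under $\pi_r$ the variable $Y$ has law $V\,dr$, and

$$f(r)=I(X;Y)+\int V\log V\,dr+\tfrac12\mathbb E(X-Y)^2=I(X;Y)+\tfrac12\mathbb E(X-T(Y))^2+\Delta(r).$$

Applying (1) to $T(Y)$ and using data processing gives part 1.

By Jensen's inequality, $r^+$ belongs to the weakly compact set $\mathcal C=\{r:\int y^2dr\le\mathbb EX^2\}$. On $\mathcal C$ we have $0\le-\log q(x)\le x^2+\mathbb EX^2$, so $f$ is continuous there. Hence both minima are attained. Strict convexity of $-\log$ determines the optimal $q$ on the support of $p$. If $p$ has a density, analyticity determines $q$ everywhere, and hence determines $r$.

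A minimizer over $\mathcal P_n$ has $\Delta=0$, so it is stationary. If it is not optimal, adding a small mass where $V>1$ lowers $f$. It must then already have $n$ points.

For part 4, note that $\Delta(r^t)\to0$. By Pinsker's inequality, the bounded-Lipschitz distance between successive iterates tends to zero, so the limit set is connected. For continuous $g$ of compact support, the quantities

$$\int g\,(V-1)\,dr=\mathbb E_{\pi_r}g(Y)-\int g\,dr,\qquad\int gV'\,dr=\mathbb E_{\pi_r}[(X-Y)g(Y)]$$

are $O(\sqrt{\Delta(r)})$. They are weakly continuous in $r$, by dominated convergence in $x$. Both therefore vanish at every limit point, which gives (3). ∎

### C. Tools from Mathematical Analysis

Zeros are real and are counted with multiplicity. We say that a signed measure $\sigma$ has *at most $N$ sign changes* if $P\sigma$ is a nonzero nonnegative measure for some polynomial $P$ of degree at most $N$ whose roots are real and simple. The following facts are classical [20].

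**Lemma 2.**

1. A nonzero function $\sum_iP_i(x)e^{z_ix}$, with distinct real $z_i$ and polynomials $P_i$ having $N$ coefficients in total, has at most $N-1$ zeros.
2. If $\sigma$ has at most $N$ sign changes, its transform $\int\varphi(x-y)\,d\sigma(x)$ has at most $N$ zeros in any open interval of absolute convergence.
3. If a nonzero analytic function is alternately $\ge0$ and $\le0$ at $N$ increasing points, it has at least $N-1$ zeros.

*Proof:* By Rolle's theorem, applying $d/dx-z$ lowers the number of zeros by at most one. Part 1 follows by induction.

For part 2, we may assume $\deg P=N$. If the transform had $N+1$ zeros, $\sigma$ would annihilate an $(N+1)$-dimensional space of functions $\varphi(x)\sum_iP_i(x)e^{z_ix}$. Choose a nonzero $g$ in this space that vanishes at the roots of $P$. By part 1, $g/P$ has no zero. Hence $\int g\,d\sigma=\int(g/P)\,P\,d\sigma\ne0$, a contradiction.

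If part 3 failed, the function would be a positive function times a nonzero polynomial $P$ of degree at most $N-2$. The divided difference of $P$ at the $N$ points vanishes, and all its terms have the same weak sign. So $P$ vanishes at $N$ points, which is impossible. ∎

## III. Uniqueness of Stationary Distributions

We call the source *log-quadratic* if it has a density

$$p(x)\propto\exp(-ax^2/2+bx)\,\mathbf 1_{\mathcal I}(x),\qquad a\ge0, \tag{4}$$

on a bounded or unbounded interval $\mathcal I$. Rescaling preserves this class. Let $\nu\in\{0,1,2\}$ be the number of finite endpoints of $\mathcal I$. Let $r^*$ be the optimal distribution, and let $K\le\infty$ be the number of points in its support.

**Theorem 1.** *Let the source be log-quadratic and let $\beta>0$. For each integer $1\le n\le K$ there is exactly one $n$-point stationary distribution $r_n$, and for $n>K$ there is none. The distribution $r_n$ is the unique minimizer of $f$ over $\mathcal P_n$, and the Hessian of $J$ at $r_n$ is positive definite. In particular $f(r_1)>f(r_2)>\cdots$, and $r_K=r^*$ if $K<\infty$.*

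The proof needs four lemmas. In the first three, we fix an $n$-point stationary distribution of a log-quadratic source.

Let $\Omega$ be the interior of the interval on which $V$ is finite. It contains $[y_1,y_n]$ because $p$ has an exponential moment, and $V$ is analytic there. Denote the endpoints of $\Omega$ by $y_0$ and $y_{n+1}$. If $\mathcal I$ is bounded on the left, then $y_0=-\infty$ and $V(y)\to0$ as $y\to-\infty$. The same holds on the right. By (3), the function

$$\Gamma(y)=\frac{V(y)-1}{\prod_i(y-y_i)^2}$$

is analytic on $\Omega$.

**Lemma 3.** *Unless $V\equiv1$, which requires $\nu=0$, the function $\Gamma$ has at most $\nu$ zeros. The set $\{\Gamma>0\}$ is an interval, possibly empty.*

*Proof:* Inside $\mathcal I$ we have $(q/p)'=(q'+(ax-b)q)/p$. By Lemma 2(1), the numerator vanishes identically or has at most $2n-1$ zeros. So $p/q-1$ is constant inside $\mathcal I$ or has at most $2n$ zeros there. Outside $\mathcal I$ it equals $-1$.

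The measure $(p/q-1)\,dx$ is therefore zero or has at most $2n+\nu$ sign changes. The same argument applies with any positive constant in place of $1$. Taking the constant $(2\pi)^{-1/2}$, whose transform is $1$, we find that $V-1$ vanishes identically or has at most $2n+\nu$ zeros.

The last claim is immediate for $\nu\le1$. For $\nu=2$ it follows because $\Gamma$ is negative near $\pm\infty$. ∎

We next compute the Hessian. For $u,v\in\mathbb R^n$, put

$$h(x)=\sum_{l}\big(u_l+v_l(x-y_l)\big)\varphi(x-y_l),\qquad U_h(y)=\int\varphi(x-y)\frac{h(x)}{q(x)^2}\,dp(x).$$

By (3), the second derivative of $J$ in the direction $\dot w_l=u_l$, $\dot y_l=v_l/w_l$ is

$$Q(u,v)=\int\frac{h^2}{q^2}\,dp-\sum_l\lambda_lv_l^2,\qquad\lambda_l=\frac{V''(y_l)}{w_l}. \tag{5}$$

The integral is a positive definite form in $(u,v)$. Its matrix sends $(u,v)$ to $(U_h(y_l),U_h'(y_l))_l$.

Let $S=\{l:\lambda_l>0\}$. If $S$ is empty, then $Q$ is positive definite. Otherwise Lemma 3 shows that $S=\{j,\dots,k\}$ is a block of consecutive indices. Write

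$$Q=Q_0-\sum_{l\in S}\lambda_lv_l^2,\qquad Q_0=\int\frac{h^2}{q^2}\,dp+\sum_{l\notin S}|\lambda_l|v_l^2 .$$

For $i\in S$, the column of $Q_0^{-1}$ belonging to the coordinate $v_i$ is the solution $(u,v)$ of

$$U_h(y_l)=0\ \ (\text{all }l),\qquad U_h'(y_l)=\mathbf 1_{\{l=i\}}\ \ (l\in S),\qquad U_h'(y_l)=\lambda_lv_l\ \ (l\notin S). \tag{6}$$

**Lemma 4.** *The solution of (6) satisfies $v_l>0$ for all $l\in S$. Moreover,*

$$U_h\le0\ \text{ on }(y_{j-1},y_j),\qquad U_h\ge0\ \text{ on }(y_k,y_{k+1}). \tag{7}$$

*Proof:* **We first reduce to extreme cases.** Fix $l\notin S$, and let $M$ be the matrix of $Q_0$ without the term $|\lambda_l|v_l^2$. Let $\mathbf x_0$ solve (6) with the condition $U_h'(y_l)=\lambda_lv_l$ replaced by $U_h'(y_l)=0$. Let $\mathbf x_\infty$ solve it with that condition replaced by $v_l=0$. By the Sherman–Morrison formula, the solution of (6) is

$$\frac{\mathbf x_0+|\lambda_l|g\,\mathbf x_\infty}{1+|\lambda_l|g},$$

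where $g>0$ is the diagonal entry of $M^{-1}$ belonging to $v_l$.

Repeating this for each $l\notin S$ expresses the solution as a convex combination of solutions of the following kind. For some set $F$ disjoint from $S$, we have $v_l=0$ for $l\in F$, and

$$U_h(y_l)=0\ \ (\text{all }l),\qquad U_h'(y_l)=\mathbf 1_{\{l=i\}}\ \ (l\notin F).$$

It suffices to treat these solutions.

**Next we count zeros.** The nonzero function $h$ has $N=2n-|F|$ coefficients, so it has at most $N-1$ zeros. The conditions above prescribe $N-1$ zeros of $U_h$. By Lemma 2(2), $h$ has exactly $N-1$ zeros, and $U_h$ has no zeros beyond the prescribed ones. Thus $U_h$ crosses zero upwards at $y_i$ and has exactly double zeros at the other points of the block. This proves (7).

**Finally we determine the signs of $v$.** We have

$$v_i=\sum_l\big(u_lU_h(y_l)+v_lU_h'(y_l)\big)=\int h^2q^{-2}\,dp>0.$$

Suppose $l,l+1\in S$. Let $\Pi$ be the monic polynomial with simple roots at $y_l$, $y_{l+1}$ and the points indexed by $F$, and with double roots at the remaining points. Its degree is $N-2$. By Rolle's theorem, the function

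$$\Pi\Big(\frac d{dx}\Big)\frac{h}{\varphi}=\Pi'(y_l)\,v_l\,\varphi(y_l)e^{y_lx}+\Pi'(y_{l+1})\,v_{l+1}\,\varphi(y_{l+1})e^{y_{l+1}x}$$

has a zero. Since $y_l$ and $y_{l+1}$ are adjacent simple roots, $\Pi'(y_l)\Pi'(y_{l+1})<0$. Hence $v_l$ and $v_{l+1}$ have the same sign or both vanish. Positivity therefore spreads from $v_i$ to all of $S$. ∎

**Lemma 5.** *The form $Q$ is positive definite.*

*Proof:* We may assume that $S$ is nonempty. Then $a<1$. Indeed, $\log q(x)+x^2/2$ is convex, so $a\ge1$ would make $p/q$ log-concave. Its convolution $V$ with $\varphi$ would be log-concave [22], and (3) would give $V''(y_l)\le0$ for all $l$.

**We first select the least stable direction.** Let $B$ be the block of $Q_0^{-1}$ belonging to $(v_l)_{l\in S}$, and let $\Lambda=\operatorname{diag}(\lambda_l)_{l\in S}$. The largest eigenvalue $\kappa$ of $B\Lambda$ is the maximum of $\sum_{l\in S}\lambda_lv_l^2/Q_0$. Suppose that $Q$ is not positive definite, so that $\kappa\ge1$.

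By Lemma 4 and the Perron–Frobenius theorem, $B\Lambda c=\kappa c$ for a vector $c$ with positive entries. Add the solutions of (6) with weights $\lambda_ic_i/\kappa$. The resulting $h$ satisfies (7) and has $v_l=c_l>0$ for $l\in S$. With $\xi_l=v_l/w_l$, it also satisfies

$$U_h(y_l)=0,\qquad U_h'(y_l)=\begin{cases}V''(y_l)\,\xi_l/\kappa,&l\in S,\\ V''(y_l)\,\xi_l,&l\notin S.\end{cases} \tag{8}$$

**Next we compare it with a translation.** By (4), $(p/q)'=h_0\,p/q^2$ inside $\mathcal I$, where

$$h_0(x)=\sum_lw_l\big(b-ay_l+(1-a)(x-y_l)\big)\varphi(x-y_l).$$

Integration by parts gives

$$V'(y)=U_{h_0}(y)+\frac pq(x_-)\,\varphi(x_--y)-\frac pq(x_+)\,\varphi(x_+-y), \tag{9}$$

where $x_-<x_+$ are the endpoints of $\mathcal I$, and the term of an infinite endpoint is omitted. Set

$$\tau=\frac{\max_l\xi_l}{1-a}\ge\max_l\xi_l>0,\qquad E=\tau V'-U_h .$$

In $\tau h_0-h$, the coefficient of $(x-y_l)\varphi(x-y_l)$ vanishes at an index that maximizes $\xi_l$. So $\tau h_0-h$ is zero or has at most $2n-2$ zeros. The point masses in (9) add at most $\nu$ sign changes. By Lemma 2(2),

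$$E\equiv0\quad\text{or}\quad E\text{ has at most }2n-2+\nu\text{ zeros}. \tag{10}$$

**Now we show that $E$ has more zeros than this.** By (3) and (8),

$$E(y_l)=0\ \ (\text{all }l),\qquad E'(y_l)\ge0\ \ (l\in S),\qquad E'(y_l)\le0\ \ (l\notin S).$$

If $j>1$ or $x_-$ is finite, there is a point $z\in(y_{j-1},y_j)$ with $V'(z)>0$. The reason is that $V>1$ just to the left of $y_j$, whereas $V$ equals $1$ or tends to $0$ at $y_{j-1}$. By (7), $E(z)>0$. Likewise, if $k<n$ or $x_+$ is finite, there is a point $z'\in(y_k,y_{k+1})$ with $E(z')<0$.

Thus $E\not\equiv0$ when $\nu\ge1$. When $\nu=0$, integrability forces $a>0$, so $\tau>\max_l\xi_l$ and $E'(y_j)>0$.

Let $\tilde E=E/\prod_l(y-y_l)$. Its weak sign at $y_l$ is $(-1)^{n-l}$ for $l\in S$ and $(-1)^{n-l+1}$ for $l\notin S$. Its sign is $(-1)^{n-j+1}$ at $z$ and $(-1)^{n-k+1}$ at $z'$. These signs alternate along

$$y_1,\dots,y_{j-1},\ z,\ y_j,\dots,y_k,\ z',\ y_{k+1},\dots,y_n,$$

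where $z$ or $z'$ is omitted if it was not defined. The list has at least $n+\nu$ entries. By Lemma 2(3), $\tilde E$ has at least $n+\nu-1$ zeros. Hence $E$ has at least $2n-1+\nu$ zeros, contradicting (10). ∎

To pass from Lemma 5 to uniqueness, we must control points that merge or lose their mass as the source varies. Let $N_n(p)$ be the number of $n$-point stationary distributions of $p$.

**Lemma 6.** *Let $p$ be log-quadratic and supported in a compact interval $\mathcal B$. Then $p$ has finitely many stationary distributions. Every source $\tilde p$ on $\mathcal B$ in a sufficiently small weak neighbourhood of $p$ has a unique optimal distribution, with $K(\tilde p)\in\{K(p),K(p)+1\}$. All stationary distributions of $\tilde p$ have positive definite Hessians, and*

$$N_n(\tilde p)-\mathbf 1_{\{n\le K(\tilde p)\}}=N_n(p)-\mathbf 1_{\{n\le K(p)\}}\qquad\text{for all }n. \tag{11}$$

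*Proof:* Write $K=K(p)$. Let $p^{(s)}\to p$ weakly, and let $r^{(s)}$ be stationary for $p^{(s)}$. These measures are supported in $\mathcal B$, so along a subsequence $r^{(s)}\to r$. The functions $q^{(s)}$ are uniformly bounded below on $\mathcal B$. Hence $V^{(s)}\to V$ locally uniformly in $\mathbb C$, and $V^{(s)}<1$ outside a fixed real interval.

The limit $r$ is stationary for $p$. Let it have $k$ points. By Lemma 3 and Hurwitz's theorem, $V^{(s)}-1$ has at most $2k+2$ real zeros for large $s$. Only two cases remain.

*Case 1: $r^{(s)}$ has $k$ points.* Its parameters then approach those of $r$. Near these parameters the objectives converge in $C^2$, and the limiting Hessian is positive definite by Lemma 5. So a fixed small ball contains exactly one critical point for each nearby source, and its Hessian is positive definite. We call this critical point the continuation of $r$. It must equal $r^{(s)}$.

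*Case 2: $r^{(s)}$ has $k+1$ points.* These account for all zeros of $V^{(s)}-1$, and each is exactly double. Thus $V^{(s)}\le1$, and $r^{(s)}$ is optimal. If this happens infinitely often, then $V\le1$, so $r=r^*$ and $k=K$.

First take $p^{(s)}=p$. Case 2 is excluded by the uniqueness of $r^*$. So the stationary distributions of $p$ are isolated, and by compactness there are finitely many.

For $\tilde p$ near $p$, the stationary distributions are therefore the continuations of those of $p$, together possibly with optimal distributions having $K+1$ points. Every optimal distribution of $\tilde p$ is near $r^*$, because the condition $V\le1$ passes to the limit. It consequently has $K$ or $K+1$ points.

After shrinking the neighbourhood, $\tilde p$ has at least $2K+2$ support points. Lemmas 1(2) and 2(1) then show that its optimal distribution is unique. Its Hessian is positive definite by (5), since all $\lambda_l\le0$ and a nonzero $h$ cannot vanish on the support of $\tilde p$. Finally,

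$$N_n(\tilde p)=N_n(p)+\mathbf 1_{\{n=K+1=K(\tilde p)\}},$$

which is (11). ∎

*Proof of Theorem 1:* For $n\le K$, Lemma 1(3) shows that a minimizer over $\mathcal P_n$ exists, is stationary, and has exactly $n$ points. In view of Lemma 5, it remains to prove $N_n(p)=\mathbf 1_{\{n\le K\}}$.

**Bounded interval.** For $s\in(x_-,x_+]$, let $p_s$ be $p$ conditioned on $[x_-,s]$. This is a weakly continuous family of log-quadratic sources. By (11), $N_n(p_s)-\mathbf 1_{\{n\le K(p_s)\}}$ is locally constant in $s$, hence constant.

If $s-x_-<2$, then $(\log V)''=T'-1<0$, because $T'$ is the variance of a distribution on $[x_-,s]$. So $V$ has only one critical point, and the only stationary distribution is the point mass at the mean. The constant is therefore zero.

**Unbounded interval.** Condition $p$ on $[-L,L]$ and let $L\to\infty$. Locally in $(w,y)$, the function $\log q$ and its first two parameter derivatives are $O(1+x^2)$. The objectives thus converge locally in $C^2$. By Lemma 5, every $n$-point stationary distribution $r$ of $p$ is a limit of $n$-point stationary distributions of the truncated sources.

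Each truncated source has at most one of these, so $N_n(p)\le1$. Each of them minimizes its own objective over $\mathcal P_n$, so $r$ minimizes $f$ over $\mathcal P_n$. If $n>K$, this forces $r=r^*$, a contradiction. ∎

In practice the integral over $x$ is replaced by a quadrature with $m$ nodes, as in [1]. Theorem 1 is stable under this replacement.

**Theorem 2.** *Fix $\beta>0$ and a log-quadratic source $p$ on a compact interval. The conclusions of Theorem 1 hold for every source on that interval in some weak neighbourhood of $p$. In particular, they hold for all large $m$ along any weakly convergent sequence of quadratures with positive weights summing to one.*

*Proof:* The right side of (11) is zero by Theorem 1. The remaining conclusions follow from Lemmas 6 and 1(3). ∎

Next we prescribe the distortion instead of the slope. Let $R_n(D)$ be the infimum of $I(X;Y)$ over all $Y$ that take at most $n$ values and satisfy $\mathbb E(X-Y)^2\le D$. Let $D_n$ be the least distortion of an $n$-level quantizer. Since $\mathcal P_n$ is not convex, the max-min formula is a priori only a lower bound for $R_n$.

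**Theorem 3.** *For a log-quadratic source and $D_n<D<\operatorname{Var}X$,*

$$R_n(D)=\max_{\beta>0}\ \min_{r\in\mathcal P_n}\big[f_\beta(r)-\beta D\big].$$

*In particular, $R_n$ is convex on this interval.*

*Proof:* The inequality "$\ge$" follows from (1). Let $r(\beta)$ be the unique minimizer over $\mathcal P_n$, and let $I(\beta)$ and $D(\beta)$ be the rate and distortion of its test channel. Stationarity gives

$$f_\beta(r(\beta))=I(\beta)+\beta D(\beta),\qquad Y=\mathbb E[X\mid Y],\qquad D(\beta)=\mathbb EX^2-\mathbb EY^2.$$

Since $f_\beta(r)$ is jointly continuous on $(0,\infty)\times\mathcal C$, uniqueness makes $r(\beta)$ weakly continuous. As $\mathbb EY^4\le\mathbb EX^4$, the function $D(\beta)$ is continuous.

By (1), $\beta D(\beta)\le\log n+\beta D_n$. Hence $D(\beta)<D$ for large $\beta$. Also $I(\beta)\le\beta\operatorname{Var}X$. Pinsker's inequality and the fourth-moment bound then give $\operatorname{Var}X-D(\beta)=\operatorname{Cov}(X,Y)\to0$ as $\beta\to0$.

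So $D(\beta)=D$ for some $\beta$. For that slope, $R_n(D)\le I(\beta)=f_\beta(r(\beta))-\beta D$. ∎

**Remark 1.** Assumption (4) cannot be replaced by log-concavity. Take a centred Laplacian source of variance at most $1$, with $\beta=1/2$. The distribution $\delta_0$ is not optimal, since its $V$ is infinite for large $y$. A minimizer over $\mathcal P_2$ therefore has two points. It cannot be symmetric: stationary points $\pm y$ with $y>0$ would satisfy $y=\mathbb E[X\tanh(yX)]<y$. Its reflection is thus a second two-point stationary distribution.

## IV. Convergence and Algorithm Complexity

In the limit of the mapping iteration, points may merge or lose their mass. The mapping approach responds by inserting a point [5]. We consider the following procedure with a budget of $n$ points.

1. Run the iteration from any distribution in $\mathcal P_n$ to its limit.
2. If the limit has $n$ points or satisfies $V\le1$, stop.
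3. Otherwise, add one point in any way that lowers $f$, and return to step 1.

By (2), step 3 is always possible by placing a small mass where $V>1$. Splitting a point with $V''(y_i)>0$ is also admissible.

**Theorem 4.** *Let the source and the slope be as in Theorem 1 or Theorem 2.*

1. *From any $n$-point start, the iteration converges weakly to $r_k$ for some $k\le\min(n,K)$. If $k=n$, then $f(r^t)-f(r_n)$ decays geometrically.*
2. *The procedure stops at $r_{\min(n,K)}$ after at most $\min(n,K)-1$ insertions, and every run following an insertion converges geometrically in value. If $n\ge K$, the output is exactly $r^*$.*

*Proof:* By Lemma 1(4), the limit set is a connected subset of the finite set $\{r_1,\dots,r_{\min(n,K)}\}$. It is therefore a single point.

If $k=n$, the parameters converge to a nondegenerate minimum of $J$, near which $f-f(r_n)\le C|\nabla J|^2$. The masses stay bounded below, so Pinsker's inequality gives $\Delta\ge c|\nabla J|^2$ there. Geometric decay follows from Lemma 1(1).

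An insertion at $r_k$ produces a $(k+1)$-point distribution with value below $f(r_k)$. Since $f$ does not increase along the iteration, the next limit can only be $r_{k+1}$. ∎

The start is arbitrary, so the theorem applies at each slope of any annealing schedule for a log-quadratic source.

The intermediate runs need not be completed. Start from one point. Each insertion lowers $f$ strictly below $f(r_k)$, and by continuity it still does so when applied to a sufficiently late iterate instead of the limit. All runs but the last can therefore be stopped after a number of steps independent of the target accuracy $\varepsilon$, and the total number of iterations is $O(|\log\varepsilon|)$. With $m$ source nodes, each iteration costs $O(mn)$ operations.

For comparison, the fixed-grid bound of [1] in dimension one is $O(m|\log\varepsilon|/\varepsilon^2)$ operations. Our constants depend on the source, $\beta$ and $n$, and we do not estimate them.

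We now turn to cases in which no insertion is needed.

**Lemma 7.** *Suppose that either $p$ and $r^0$ have compact support, or $p$ is Gaussian with $0<a<1$ and $r^0\in\mathcal P_n$. Let the iterates converge weakly, and let $V$ belong to their limit. Then, for every $c>1$, we have $r^t(\{V\ge c\})=0$ for all large $t$.*

*Proof:* Tightness gives $q_t(x)\ge C^{-1}\varphi(x)e^{-C|x|}$. So $V_t\to V$ locally uniformly, together with all derivatives. In the Gaussian case we centre the source. There $V(y)\ge\varphi(y)\int e^{xy-C|x|}dp(x)$, which tends to infinity with $|y|$ because $a<1$.

After lowering $c$, we may assume that it is a regular value of $V$. Then $\{V\ge c\}$ is a finite union of closed intervals. Let $H$ be one of them. At each finite endpoint of $H$, the displacement $T(y)-y=V'(y)/V(y)$ points strictly inwards. For large $t$ the same is true of the increasing map $T_t$. Hence $T_t(H)\subset H$, and

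$$r^{t+1}(H)\ge\int_HV_t\,dr^t. \tag{12}$$

It suffices to bound the right side below by $r^t(H)$ times a fixed factor larger than one, since a positive mass would then grow without bound. Fix $c'\in(1,c)$. If $H$ is bounded, then $V_t\ge c'$ on $H$ for large $t$, and we are done.

The remaining case is a Gaussian source and, by symmetry, $H=[l,\infty)$. Let $y\in H$ be a point of $r^t$, $t\ge1$, with mass $w$. Since $y$ is a conditional mean, Jensen's inequality gives $we^{sy}\le\mathbb Ee^{sX}=e^{s^2/(2a)}$. Taking $s=ay$ yields $w\le e^{-ay^2/2}$.

For $x\ge l$, the points outside $H$ contribute at most $\varphi(x-l)$ to $q_t(x)$. Choose $\rho\in(0,1)$ with $\rho-\frac12-\frac{a\rho^2}2>0$. For large $y$,

$$\frac1w\int_HV_t\,dr^t\ge\int_{\rho y}^{\rho y+1}\frac{\varphi(x-y)\,p(x)\,dx}{\varphi(x-l)+w\varphi(x-y)}\ge\frac12\int_{\rho y}^{\rho y+1}\min\Big\{e^{ay^2/2},\frac{\varphi(x-y)}{\varphi(x-l)}\Big\}p(x)\,dx .$$

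The logarithm of the last expression is at least

$$y^2\min\Big\{\frac{a(1-\rho^2)}2,\ \rho-\frac12-\frac{a\rho^2}2\Big\}-O(y),$$

which tends to infinity and does not depend on $t$.

Choose $\theta>0$ with $c'(1-\theta)>1$. Then choose $L>l$ so that $\int_HV_t\,dr^t\ge2nw/\theta$ whenever $y\ge L$. If the points beyond $L$ carry at least a fraction $\theta$ of $r^t(H)$, the heaviest of them shows that the right side of (12) is at least $2r^t(H)$. Otherwise, for large $t$, the interval $[l,L]$ contributes at least $c'(1-\theta)r^t(H)$. ∎

**Theorem 5.** *For a scalar Gaussian source, any $\beta>0$ and any $n$, the mapping iteration converges weakly to the global minimizer over $\mathcal P_n$ from every start with $n$ distinct points and positive masses.*

*Proof:* If $a\ge1$, the optimal reproduction is a point mass, and Theorem 4 applies. If $a<1$, it is a nondegenerate Gaussian, so $K=\infty$.

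Suppose the limit is $r_k$ with $k<n$. By Lemma 3, its function $\Gamma$ has no zero, and $\Gamma$ is positive because $r_k$ is not optimal. Hence $V>1$ off the support of $r_k$, and $T'(y_i)=1+V''(y_i)>1$ on it. Also $V\to\infty$ at $\pm\infty$.

By Lemma 7, all $n$ points of $r^t$ approach the support of $r_k$. Since $T_t\to T$ locally and $T(y_i)=y_i$, each of them eventually stays near a single $y_i$. Two distinct points must converge to the same $y_i$. But from some time on, their distance is multiplied at each step by at least a fixed factor larger than one. This is a contradiction. ∎

## V. The Uniform Source

The experiments in [1] use a uniform source, which we now treat analytically. Let $X$ be uniform on $[-M,M]$. After rescaling, the interval is $[-A,A]$ with $A=M\sqrt{2\beta}$, and $K$ is finite.

By uniqueness, each $r_k$ is symmetric, so its function $\Gamma_k$ is even. By Lemma 3, the set $\{\Gamma_k>0\}$ is empty or an interval centred at $0$. The criterion (2) thus reduces to a test at a single point:

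$$r_k\text{ is optimal}\iff\Gamma_k(0)\le0. \tag{13}$$

**Theorem 6.** *For the uniform source and any $\beta>0$, there is an $n_0=n_0(M,\beta)$ with the following property. For every $n\ge n_0$, the mapping iteration started from equal masses on $n$ equidistant nodes of $[-M,M]$ converges weakly to $r^*$, without any insertion.*

*Proof:* We may assume $K\ge2$. First let $r^0$ be the continuous uniform distribution on $[-A,A]$. The support of each iterate is then a nondegenerate interval $H_t$, with $H_{t+1}=T_t(H_t)$. By Lemma 1(4) and Theorem 1, the iterates converge to some $r_k$.

Suppose $k<K$. By (13), the limiting $V$ exceeds $1$ on a punctured neighbourhood of $0$. By Lemma 7, for each $c>1$ the interval $H_t$ eventually avoids the open set $\{V>c\}$.

If $k\ge2$, then $y_1<0<y_k$, so $H_t$ eventually contains a fixed neighbourhood of $0$. This is a contradiction for $c$ near $1$. If $k=1$, then $H_t$ must shrink to $\{0\}$. This is also impossible, because $T'(0)=1+2\Gamma_1(0)>1$.

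Hence $f(r^t)<f(r_{K-1})$ for some finite $t$. Both $f$ and the map $r\mapsto r^+$ are weakly continuous on distributions on $[-A,A]$. So the same strict inequality holds at step $t$ for every sufficiently fine grid. By Theorem 4(1), the limit from such a grid can only be $r_K=r^*$. ∎

Thus, once the nodes are allowed to move, a finite grid leaves no discretization error in the reproduction. The last theorem describes the path followed by annealing. Its proof adapts the argument of [19, Section 2.2] from channel capacity.

**Theorem 7.** *For the uniform source there are slopes $0=\beta_0<\beta_1<\beta_2<\cdots$, tending to infinity, such that $K=k$ exactly when $\beta_{k-1}<\beta\le\beta_k$. At $\beta_k$, the central point splits if $k$ is odd, and a new point grows at the centre if $k$ is even.*

*Proof:* By Lemma 5, $r_k$ depends smoothly on $A$. We claim that $d\Gamma_k(0)/dA>0$ whenever $\Gamma_k(0)=0$. Put $\ell=0$ for even $k$ and $\ell=2$ for odd $k$. With a dot denoting $\partial/\partial A$, the claim is $\dot V^{(\ell)}(0)>0$. At such a value of $A$ we have $V\le1$, so all $\lambda_i\le0$.

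Let $Z(y)=[\varphi(A-y)+\varphi(A+y)]/(2Aq(A))$. For $s\in[0,1]$, choose $h$ so that $Z_s=Z-U_h$ satisfies

$$Z_s(y_i)=0,\qquad Z_s'(y_i)=-s\lambda_iv_i\qquad(1\le i\le k).$$

This linear system is positive definite. Its solution is continuous in $s$, and by symmetry $Z_s$ is even and $v_{k+1-i}=-v_i$. Differentiating (3) shows that $Z_1=\dot V$, with $h=\dot q+q/A$.

**We first find the sign at $s=0$.** By Lemma 2, $Z_0$ has at most $2k+1$ zeros. The even function $Z_0/\prod_i(y-y_i)^2$ therefore has none. It is positive for large $y$, where the point mass at $A$ dominates. Hence $Z_0^{(\ell)}(0)>0$.

**Next we show that the sign cannot change.** Suppose $Z_s^{(\ell)}(0)=0$. Put $\tau=\max_iv_i/w_i\ge0$ and $E=\tau V'+Z_s$. By (9), $E$ is the transform of a measure with positive mass at $-A$. As in (10), it has at most $2k$ zeros. Moreover, $E(y_i)=0$ and $E'(y_i)=V''(y_i)(\tau-sv_i/w_i)\le0$.

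A nonzero analytic function that vanishes with nonpositive slope at $N$ points has at least $2N-1$ zeros. This follows by dividing out those points and applying Lemma 2(3).

For even $k$, we also have $E(0)=0$ and $E'(0)=\tau V''(0)\le0$. This gives $N=k+1$, hence $2k+1$ zeros. For odd $k$, we have $E(y)=\tau V^{(4)}(0)y^3/6+O(y^4)$ with $V^{(4)}(0)\le0$. Applying the count to $E/y^2$ with $N=k$ again gives $2k+1$ zeros of $E$. Both cases are impossible, so the claim follows.

**Finally we follow $K$.** By (13), $K$ is locally constant where $\Gamma_K(0)<0$. Where $\Gamma_K(0)=0$, the distribution $r_K$ is optimal just below that slope and not optimal just above it. By Lemma 6, $K$ then increases by exactly one. The double zeros of $V-1$ just above the transition converge to its $2K+2$ zeros at the transition, so the additional point arises at the centre, in the stated manner.

We have $K=1$ for small $A$. Also $K$ is unbounded. Otherwise, for some $n$, we would have $\beta D_n\le\min f_\beta\le\log n'+\beta D_{n'}$ for all $\beta$ and $n'$, which fails for large $\beta$ once $D_{n'}<D_n$. ∎

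## VI. Conclusion

For scalar log-quadratic sources under squared error, the non-convex problem behind the mapping approach has exactly one stationary distribution of each admissible size, and it is globally optimal for that size. This gives the mapping approach with point insertion a guarantee for the uniform, Gaussian and exponential sources, and shows that their alphabet-constrained RDFs are given by the max-min formula. The Laplacian example shows that uniqueness at finite slope is more restrictive than in Lloyd–Max quantization. Identifying the exact class of sources, and obtaining explicit bounds for the grid threshold and the convergence constants, remain open.
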